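# How Many Sinusoids Are Needed to Estimate the Time-varying Topology of a Sparse Network with Nonnegative Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the excitation in adaptive topology estimation can be reduced when a fully actuated network of $N$ agents is sparse and has nonnegative weights. Let the undirected topology vary within a class of graphs that is closed under subgraphs and disjoint unions and has degeneracy $k$. For every $N$, an auxiliary network with only $k+1$ sinusoids lets an adaptive law track the weights, with an error proportional to their rate of change. We prove a matching lower bound for every such class. If the auxiliary network has $k$ sinusoids with $O(\log N)$-bit amplitudes and $N$ is large, then some member of the class produces the same data along it as another nonnegative network. At this precision, trees need exactly two sinusoids and planar networks exactly six. An example shows that the precision condition cannot be dropped in general. For large directed networks of in-degree at most $k$, the answer is $k+1$ at any precision.

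## I. Introduction

The links of a robotic team, a power grid or a cell population are often unknown, and their strengths change during operation. They can be estimated by steering the agents along an exciting reference, called an auxiliary network. Excitation works against synchronization, so one would like this reference to be as simple as possible.

Adaptive methods for static topologies include [2], [3] and, for signed directed networks, [4]. Wang, Restrepo and Dimarogonas [1] treat a time-varying topology by estimating all weights of the complete graph. Their Proposition 1 asks only that each edge signal be persistently exciting, which a single sinusoid achieves. Remark 1 below shows that this is not sufficient. Unconstrained weights require $N-1$ independent signals, the number also found for admittance estimation in [5].

Sparsity reduces this number in static problems. A nonnegative sparse vector is determined by a few of its moments, because cyclic polytopes are neighborly [6]. An unweighted graph of bounded degeneracy can be rebuilt from power sums by removing one vertex at a time [7]. For a prescribed sparsity pattern, degeneracy gives the number of matrix-vector products needed for recovery within a factor of two [8]. For unknown patterns, [9] bounds the sample complexity of random graphs, and [10] gives a necessary counting condition for the uniqueness of a nonnegative Laplacian. To our knowledge, the exact number of signals that makes an unknown sparse network unique among all nonnegative networks has not been determined, even for trees.

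This paper finds that number and attains it for time-varying topologies. We keep the control input of [1] and let the leakage in its updating law act only on negative estimates. Combining the ideas of [6] and [7] then shows that $2k+2$ signals, or $k+1$ sinusoids, suffice for undirected graphs of degeneracy $k$.

The main contribution is the converse (Propositions 5 and 6). For amplitudes of $O(\log N)$ bits and large $N$, a bounded number of disjoint copies of *any* fixed graph of minimum degree $k$ defeats $2k$ signals. For trees, planar graphs and other classes closed under adding bridges, $2k+1$ signals fail as well. Counting does not explain this. Two planar graphs have fewer than $6N$ edges together, and each signal gives about $N$ equations, yet twelve signals are needed. The proof uses expansive motions from rigidity theory [11]–[13].

Section II states the problem. Section III gives the adaptive scheme, and Section IV proves the lower bounds. Section V contains examples, and Section VI draws conclusions.

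## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $a^-:=\max(-a,0)$ entrywise. Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple, and the agents are $\mathcal V=\{1,\dots,N\}$. A weight vector $w=(w_{ij})$ is indexed by ordered pairs in the directed case and by unordered pairs in the undirected case. Its Laplacian is given by $(L(w)x)_i=\sum_{j\ne i}w_{ij}(x_i-x_j)$.

The *degeneracy* of an undirected graph is the largest minimum degree of its subgraphs. A *class* is a family of finite undirected graphs closed under isomorphism, subgraphs and disjoint unions. Its degeneracy is the largest degeneracy of a member. A class is *bridge-addable* if it is also closed under adding an edge between two components.

### B. Model and problem formulation

As in [1], the agents have scalar states and obey
$$\dot x=F(x)-cL(w(t))x+u,\qquad F(x)=[f_1(x_1)\ \cdots\ f_N(x_N)]^\top ,\tag{1}$$
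where $F$ and $c>0$ are known, $x$ is measured, and $w(t)$ is unknown.

**Assumption 1.** Each $f_i$ is Lipschitz with constant $L_f$.

**Assumption 2.** The weights satisfy $0\le w_{ij}(t)\le w_d$, and $w(\cdot)$ is Lipschitz with $\|\dot w\|\le\nu$ almost everywhere.

The auxiliary network is
$$\hat x(t)=\varepsilon X\phi(t),\qquad X\in\mathbb R^{N\times d},\quad \varepsilon>0.\tag{2}$$
We call $X$ a *design with $d$ signals*.

**Assumption 3.** The function $\phi$ is $C^1$, both $\phi$ and $\dot\phi$ are bounded, and there are $T,\mu>0$ with $\int_t^{t+T}\phi\phi^\top d\tau\succeq\mu I$ for all $t\ge0$.

An auxiliary network with $q$ *sinusoids* has $d=2q$, where $\phi$ lists the sines and cosines of $q$ distinct positive frequencies. The row $X_i$ holds the amplitudes of agent $i$. We put $v_i:=(1,X_i)\in\mathbb R^{d+1}$.

**Definition 1.** The design $X$ *identifies* $\mathcal G$ if $L(w)X=L(w')X$ implies $w=w'$ whenever $w\ge0$ is supported on $\mathcal E$ and $w'\ge0$ is arbitrary.

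Equivalently, there is no *hidden perturbation* for $\mathcal G$, meaning a weight vector $\delta\neq0$ with
$$\sum_{j\ne i}\delta_{ij}(v_j-v_i)=0\ \ \text{for all }i,\qquad \delta_{ij}\ge0\ \ \text{for all }ij\notin\mathcal E.\tag{3}$$
Indeed, a violation of Definition 1 gives $\delta=w'-w$. Conversely, given $\delta$, take $w$ positive on $\mathcal E$ and add a small positive multiple of $\delta$.

Condition (3) is invariant under invertible affine maps of the points $X_i$. A hidden perturbation on a subset of the agents, extended by zero, is hidden for every supergraph. In particular, our counterexamples can be made connected by adding bridges.

The problem is to find the least $d$ for which one design identifies every member of a class on $\mathcal V$. Section III shows that this is also the threshold for tracking.

## III. Topology Estimation with Few Excitation Signals

### A. Control design and weight estimation law

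Let $y:=(x-\hat x)/\varepsilon$, and let $Y(t)$ be the matrix of the map $\delta\mapsto L(\delta)X\phi(t)$. With $c_1,\sigma>0$, set
$$u=-c_1(x-\hat x)+\dot{\hat x}+cL(\hat w)\hat x-F(\hat x),\tag{4}$$
$$\dot{\hat w}=-cY(t)^\top y+\sigma\hat w^-.\tag{5}$$
The input (4) is that of [1]. The law (5) is a node-based version of the law in [1], with $\sigma\hat w^-$ in place of the leakage $-\sigma\hat w$. It contains no sparsity parameter.

With $\tilde w:=w-\hat w$, the closed loop is
$$\dot y=\frac{F(x)-F(\hat x)}{\varepsilon}-(c_1I+cL(w))y-cY\tilde w,\qquad \dot{\tilde w}=cY^\top y-\sigma\hat w^-+\dot w.\tag{6}$$
It is globally Lipschitz in $\xi:=(y,\tilde w)$, so solutions are unique and exist for all time.

### B. Tracking of time-varying weights

**Proposition 1.** *Let Assumptions 1–3 hold. Let $c_1>L_f$ in the undirected case and $c_1>L_f+cNw_d/4$ in the directed case. Suppose that each $w(t)$ is supported on a graph identified by $X$; this graph may change with $t$. Then*
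$$\|\xi(t)\|\le Ce^{-\beta t}\|\xi(0)\|+C\nu,\tag{7}$$
*where $C,\beta>0$ do not depend on $\varepsilon$, $\nu$, $w(\cdot)$ or $\xi(0)$. Hence the ultimate estimation error is $O(\nu)$, and the ultimate synchronization error $\max_{i,j}|x_i-x_j|$ is $O(\varepsilon(1+\nu))$.*

*Proof.* Below, $C$ denotes constants with the stated independence.

In the undirected case $y^\top L(w)y\ge0$. In the directed case, $y_i(y_i-y_j)\ge-y_j^2/4$ gives $y^\top L(w)y\ge-Nw_d\|y\|^2/4$. Since $w\ge0$, we also have $\tilde w^\top\hat w^-\ge\|\hat w^-\|^2$. Thus, for some $a>0$,
$$\tfrac12\tfrac{d}{dt}\|\xi\|^2\le-a\big(\|y\|^2+\|\hat w^-\|^2\big)+\nu\|\xi\|.\tag{8}$$
In particular, $\|\xi\|$ grows at rate at most $\nu$.

If $X$ identifies $\mathcal G$, the function $\delta\mapsto\|L(\delta)X\|+\|(\delta_{ij}^-)_{ij\notin\mathcal E}\|$ is continuous, positively homogeneous, and positive for $\delta\ne0$. It therefore dominates a positive multiple of $\|\delta\|$. There are finitely many graphs, and $\delta=\hat w-w$ equals $\hat w$ outside the support of $w$. So at all times
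$$\|\tilde w\|\le C\big(\|L(\tilde w)X\|+\|\hat w^-\|\big).\tag{9}$$

Fix $\mathcal I=[t,t+3T]$ and put $J^2:=\int_{\mathcal I}(\|y\|^2+\|\hat w^-\|^2)d\tau$. Choose $\tau_0\in\mathcal I$ at which the integrand is at most $J^2/(3T)$. By (6), $\|\tilde w(\tau)-\tilde w(\tau_0)\|\le C(J+\nu)$ on $\mathcal I$.

Let $\chi$ be the trapezoidal function that vanishes at the ends of $\mathcal I$ and equals one on its middle third. Multiply the first equation of (6) on the right by $\chi\phi^\top$ and integrate over $\mathcal I$. Integrating the term with $\dot y$ by parts gives
$$\Big\|L(\tilde w(\tau_0))X\int_{\mathcal I}\chi\phi\phi^\top d\tau\Big\|\le C(J+\nu).$$
The integral is at least $\mu I$. With (9), this yields $\|\xi(\tau_0)\|\le C(J+\nu)$, and hence $\|\xi(t+3T)\|^2\le C_0(J^2+\nu^2)$ for a constant $C_0$.

Integrating (8) gives $\|\xi(t+3T)\|^2\le(\|\xi(t)\|+3T\nu)^2-2aJ^2$. Eliminating $J$,
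$$(1+2a/C_0)\|\xi(t+3T)\|^2\le(\|\xi(t)\|+3T\nu)^2+2a\nu^2.$$
Taking square roots and iterating proves (7). The synchronization bound follows from $x=\varepsilon(X\phi+y)$. ∎

The identification hypothesis is necessary, and not only for the law (5).

**Proposition 2.** *Suppose that $X$ does not identify $\mathcal G$. There are constant weights $w^0$ supported on $\mathcal G$ and a number $e_0>0$ such that, for every $\nu>0$, some weights $w^1(t)$ satisfying Assumption 2 have these properties:*

1. *$w^1(0)=w^0$, and $\|w^1(t)-w^0\|=2e_0$ for all large $t$.*
2. *Any input that produces $x\equiv\hat x$ under $w^0$ also does so under $w^1$.*

*On these data, every estimator has ultimate error at least $e_0$ for one of the two networks. Moreover, (7) fails for the constant weights $w^0$ with $\nu=0$.*

*Proof.* Let $w^0=w_d/2$ on $\mathcal E$, and scale a hidden perturbation so that $|\delta_{ij}|\le w_d/2$. Put $w^1=w^0+\theta(t)\delta$ with $\theta(t)=\min\{1,\nu t/\|\delta\|\}$, and $e_0=\|\delta\|/2$. Since $L(\delta)\hat x\equiv0$, the two networks have the same vector field along $\hat x$. Finally, $(y,\hat w)=(0,w^0+\delta)$ is an equilibrium of the closed loop with weights $w^0$. ∎

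If a controller achieves only $x-\hat x\to0$, the second network still reproduces the data under the vanishing disturbance $c\theta L(\delta)(x-\hat x)$.

**Remark 1.** If $d\le N-2$, there is a relation $\sum_i\lambda_iv_i=0$ with $\lambda\ne0$. Since $\sum_i\lambda_i=0$, the nonzero vector
$$\delta_{ij}=-\lambda_i\lambda_j\tag{10}$$
satisfies $L(\delta)X=0$. For constant weights, every multiple of $\delta$ is then an equilibrium error of the gradient law without leakage. The choice $\hat x_i=i\sin t$ satisfies the excitation hypothesis of [1, Proposition 1] with $d=1$. For $N\ge3$, the global ultimate bound stated there therefore needs a stronger hypothesis.

### C. An auxiliary network for sparse topologies

**Proposition 3.** *Let $X_i=(i,i^2,\dots,i^d)$.*

*(a) For $d=2k+2$, $X$ identifies every undirected graph of degeneracy at most $k$ and every directed graph of in-degree at most $k$.*

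*(b) For $d=2k+1$, $X$ identifies every undirected graph of maximum degree at most $k$.*

*Proof.* Suppose that $\delta$ is hidden, and let $U$ be the set of agents $i$ with some $\delta_{ij}\ne0$. By (3), $\sum_{j\ne i}\delta_{ij}q(j)=0$ for every polynomial $q$ of degree at most $d$ with $q(i)=0$.

(a) In the undirected case, $\delta$ vanishes on pairs not contained in $U$. Choose $i\in U$ whose set $P$ of neighbors in $U$ has at most $k$ elements. In the directed case, take any $i\in U$ and let $P$ be its set of in-neighbors. In both cases $\delta_{ij}\ge0$ for $j\notin P$.

The polynomial $q(\zeta)=(\zeta-i)^2\prod_{l\in P}(\zeta-l)^2$ shows that $\delta_{ij}=0$ for $j\notin P$. Then $(\zeta-i)\prod_{l\in P\setminus\{j\}}(\zeta-l)$ shows that $\delta_{ij}=0$ for $j\in P$. This contradicts $i\in U$.

(b) Take $i=\min U$, and replace the factor $(\zeta-i)^2$ by $\zeta-i$, which is positive on $U\setminus\{i\}$. ∎

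## IV. Lower Bounds on the Number of Excitation Signals

Call a sequence $g_1,\dots,g_n\in\{1\}\times\mathbb R^d$ *alternating* if all determinants $\det(g_{s_0},\dots,g_{s_d})$ with $s_0<\dots<s_d$ have the same nonzero sign. We use two standard facts.

**(F1)** Any $d+2$ terms of an alternating sequence satisfy exactly one linear relation, up to scale. Its coefficients are nonzero and alternate in sign. This is Cramer's rule.

**(F2)** Given $n$, every sufficiently long sequence has a subsequence of length $n$ that is alternating or lies in an affine hyperplane. This is Ramsey's theorem, with $(d+1)$-tuples colored by the sign of their determinant.

### A. Designs with arbitrary amplitudes

**Proposition 4.** *Let $X\in\mathbb R^{N\times d}$.*

*(a) If $d\le2k+1$ and $N\ge d+2$, then $X$ fails to identify some directed graph of in-degree at most $k$.*

*(b) If $d\le 2k$ and $N\ge N_0(k)$, then $X$ fails to identify some undirected graph consisting of two disjoint copies of $K_{k+1}$ and isolated vertices.*

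*Proof.* (a) Take a nontrivial relation $\sum_j\lambda_jv_j=0$ among $d+2$ agents. Both signs occur, and we may assume that at most $k+1$ coefficients are positive. Fix $i$ with $\lambda_i>0$, put $\delta_{ij}=-\lambda_j$ for $j\ne i$, and let the other rows of $\delta$ vanish. Then the equations in (3) hold, and $\delta$ has at most $k$ negative entries.

(b) Applying (F2) repeatedly gives $d'+2$ agents that form an alternating sequence in an affine subspace of some dimension $0\le d'\le d$. Apply (10) to their relation. By (F1), $\delta$ is negative only within two disjoint groups of at most $k+1$ agents each. ∎

Propositions 3 and 4 settle the directed case. For planar graphs, Proposition 4 excludes only $d\le6$, because $K_5$ is not planar. We next show that copies of an arbitrary graph can imitate the cliques.

### B. Locked frameworks

From now on graphs are undirected. A *framework* is a graph with vectors $v_i\in\{1\}\times\mathbb R^d$ at its vertices, not necessarily distinct. A *motion* is a family of linear functionals $p_i$ on $\mathbb R^{d+1}$ with $p_i(v_i)=0$. Its *strains* are
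$$S_{ij}:=p_i(v_j)+p_j(v_i).$$
A motion is *expansive* if $S_{ij}\ge0$ for all pairs, with equality on edges. It is *trivial* if $p_i=A(v_i,\cdot)$ for a single skew-symmetric bilinear form $A$. Trivial motions have zero strains. The framework is *locked* if every expansive motion is trivial.

These are the infinitesimal motions of [12], [13] in homogeneous coordinates. The following lemma is a standard part of tensegrity theory [11], proved here for completeness.

**Lemma 1.** *(a) A locked framework remains locked under sufficiently small changes of its points. (b) A locked framework whose graph is not complete has a hidden perturbation.*

*Proof.* (a) Otherwise there are frameworks converging to the given one, each with a nontrivial expansive motion. Subtract from each motion its orthogonal projection onto the trivial motions of its framework, and normalize it. A subsequence converges to an expansive motion of the given framework. This limit has norm one and is orthogonal to all trivial motions, a contradiction.

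(b) Let $\mathcal S$ be the linear space of strain vectors. We have
$$\sum_{i<j}\delta_{ij}S_{ij}=\sum_ip_i\Big(\sum_{j\ne i}\delta_{ij}(v_j-v_i)\Big).$$
The inner sums have first coordinate zero, and $p_i$ is arbitrary on such vectors. So $\mathcal S^\perp$ is the solution set of the equations in (3).

Let $\mathcal S_0\subseteq\mathcal S$ consist of the strain vectors that vanish on edges. Since the framework is locked, $\mathcal S_0$ contains no nonzero nonnegative vector. Stiemke's lemma states that such a subspace is orthogonal to a strictly positive vector. Since $\mathcal S_0^\perp=\mathcal S^\perp+\mathbb R^{\mathcal E}$, this vector agrees on non-edges with some $\delta\in\mathcal S^\perp$. That $\delta$ is hidden. ∎

**Definition 2.** A graph $H$ with a root vertex is *$d$-rich* if all its degrees are at least $\lfloor d/2\rfloor$, and all vertices within distance two of the root have degree at least $\lceil d/2\rceil$.

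A $d$-rich graph is $d'$-rich for all $d'\le d$. Every graph of minimum degree $k$ is $2k$-rich.

**Lemma 2.** *Let $d\ge1$, let $H$ be $d$-rich with $h$ vertices, and put $n=(d+2)h$. Let $g_1,\dots,g_n$ be alternating. Then the vertices of $n$ disjoint copies of $H$ can be placed at these points so that the resulting framework is locked.*

*Proof.* Note that $h\ge2$. Partition the indices into the blocks
$$B_a=\{a+hl:\ 0\le l\le d+1\},\qquad a=1,\dots,h.$$
Split $B_a$ into *halves* $B_a^0$ and $B_a^1$ according to the parity of $l$. Each half has at most $\lceil d/2\rceil+1$ elements.

For each index $s$, take a copy $H_s$ of $H$ and place its root $r_s$ at $g_s$. At each other index in the half containing $s$, place one neighbor of $r_s$. Place the remaining vertices of $H_s$ at indices in $\{2,\dots,n-1\}$, so that any two indices used by $H_s$ differ by at least two. This is possible because each vertex excludes at most three indices and $n-2>3(h-1)$.

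The indices $1$ and $n$ lie in different blocks. So $H_s$ uses at most one of them, and only for its root or a neighbor of its root.

Let $p$ be an expansive motion.

*Step 1: the roots in one half behave like a clique.* Let $s\ne t$ lie in the same half. Then $r_s$ has a neighbor $j$ at $g_t$, and $r_t$ has a neighbor $i$ at $g_s$. Hence
$$S_{r_sr_t}+S_{ij}=p_{r_s}(g_t)+p_{r_t}(g_s)+p_i(g_t)+p_j(g_s)=S_{r_sj}+S_{r_ti}=0.$$
Both terms on the left are nonnegative, so $S_{r_sr_t}=0$.

*Step 2: the roots in one block move trivially.* Let $\sum_{s\in B_a}\lambda_sg_s=0$ be the relation from (F1). Its signs are constant on each half and opposite on the two halves. We have
$$0=\sum_{s,t\in B_a}\lambda_s\lambda_t\,p_{r_s}(g_t)=\sum_{s<t}\lambda_s\lambda_tS_{r_sr_t}.$$
Terms within a half vanish by Step 1, and all other terms are nonpositive. So every strain in this sum vanishes, and the matrix $(p_{r_s}(g_t))_{s,t\in B_a}$ is skew-symmetric.

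This matrix annihilates $\lambda$ on the right, and hence on the left. The vectors $g_s$, $s\in B_a$, span $\mathbb R^{d+1}$ with $\lambda$ as their only relation. Therefore there is a skew-symmetric form $A_a$ with $p_{r_s}=A_a(g_s,\cdot)$ for all $s\in B_a$.

*Step 3: all blocks move together.* Subtract a trivial motion so that $A_1=0$, and let $a\neq1$. For $s\in B_a$ and $t\in B_1$,
$$A_a(g_s,g_t)=S_{r_sr_t}\ge0.\tag{11}$$
The halves $B_1^0$ and $B_a^1$ interlace and have $d+2$ elements together. So do $B_a^0$ and $B_1^1$. Adding the two relations given by (F1) yields a vector
$$o=\sum_{s\in B_a}\alpha_sg_s=\sum_{t\in B_1}\alpha_t'g_t$$
with all coefficients positive. Since $A_a(o,o)=0$, equality holds throughout (11). Both blocks span, so $A_a=0$. Thus $p_{r_s}=0$ for every $s$.

*Step 4: the remaining vertices do not move.* For any vertex $i$ and index $t$, either $i=r_t$ or $p_i(g_t)=S_{ir_t}$. In both cases $p_i(g_t)\ge0$. On an edge $ij$, the nonnegative numbers $p_i(v_j)$ and $p_j(v_i)$ sum to zero. Hence $p_i(g_z)=0$ for all $z\in Z$, where $Z$ is the set of indices of $i$ and its neighbors.

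We choose $d+2$ increasing indices such that every second one lies in $Z$.

- If $d$ is even, take $d/2+1$ elements of $Z$ and adjoin their successors. If $n\in Z$, then $1\notin Z$, and we adjoin their predecessors instead.
- If $d$ is odd, then $Z\setminus\{1,n\}$ has at least $(d+1)/2$ elements. Indeed, if $Z$ contains $1$ or $n$, then $i$ is within distance two of its root, so $|Z|\ge(d+1)/2+1$. Take $(d+1)/2$ such elements, their successors, and the predecessor of the smallest.

Apply $p_i$ to the relation (F1) on these indices. The terms at the selected elements of $Z$ vanish. The other terms have a common sign, so they vanish too. Thus $p_i$ vanishes on a spanning set, and $p_i=0$. ∎

### C. The exact number of signals

Call $X$ a *$b$-design* if its entries are integers of absolute value at most $N^b$, where $b\ge1$. Up to the common factor $\varepsilon$ in (2), these are the designs with fixed-point amplitudes of $O(\log N)$ bits. The design of Proposition 3 is a $b$-design with $b=d$. Designs for different $N$ need not be related.

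**Proposition 5.** *Let $H$ be $d$-rich with $h$ vertices. For $N\ge N_0(H,d,b)$, every $b$-design with $d$ signals fails to identify some graph consisting of at most $(d+2)h$ disjoint copies of $H$ and isolated vertices.*

*Proof.* We use induction on $d$, for all $b$ at once. For $d=0$, every nonzero nonnegative $\delta$ is hidden. Let $d\ge1$, and suppose that counterexamples exist for infinitely many $N$.

Suppose first that infinitely many of them have $N'\ge N^{1/4}$ rows in one affine hyperplane. Deleting a suitable coordinate maps that hyperplane bijectively and affinely onto $\mathbb R^{d-1}$. These rows become a $4b$-design for $N'$ agents with $d-1$ signals. For large $N$, induction gives a hidden perturbation for a graph of the required form. It is also hidden for $X$, a contradiction.

Otherwise Lemma 3 in the Appendix applies with $n=(d+2)h$. Along a subsequence and after affine changes of coordinates, there are alternating points $g_1,\dots,g_n$ such that every neighborhood of each contains unboundedly many agents.

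Lemma 2 gives a locked framework on these points. For large $N$, assign its $nh$ vertices to distinct agents, each close to the position of its vertex. By Lemma 1, the new framework is locked and has a hidden perturbation. This is again a contradiction. ∎

**Proposition 6 (main result).** *Let $\mathcal C$ be a class of degeneracy $k$, where $1\le k<\infty$. Let $d^*(\mathcal C)$ be the least $d$ such that, for some fixed $b$ and infinitely many $N$, a $b$-design with $d$ signals identifies every member of $\mathcal C$ on $\mathcal V$. Then:*

1. *$2k+1\le d^*(\mathcal C)\le2k+2$. For such designs, the least number of sinusoids is therefore exactly $k+1$.*
2. *If $\mathcal C$ is bridge-addable, then $d^*(\mathcal C)=2k+2$.*
3. *If all members of $\mathcal C$ have maximum degree at most $k$, then $d^*(\mathcal C)=2k+1$.*

*The upper bounds hold for every $N$. With the corresponding designs, and under the assumptions and gain condition of Proposition 1, the scheme (4), (5) satisfies (7) for every topology that varies within $\mathcal C$.*

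*Proof.* The upper bounds and the last assertion follow from Propositions 3 and 1. The class contains a graph $H$ of minimum degree $k$. It is $2k$-rich, so Proposition 5 excludes $d\le2k$. This proves items 1 and 3.

For item 2, start with $H$ and join each of its vertices by a bridge to a new copy of $H$. Then join each vertex of these new copies by a bridge to a further new copy. The resulting graph belongs to $\mathcal C$.

Root it in the original $H$. A vertex of degree $k$ must lie in one of the last copies and cannot be an end of a bridge. Its distance from the root is therefore at least three. So the graph is $(2k+1)$-rich, and Proposition 5 excludes $d=2k+1$. ∎

**Remark 2.** Definition 1 asks for uniqueness among all nonnegative networks, so that the data themselves certify the sparse estimate. An estimator that is told the class may need fewer signals. For the class of all graphs of degeneracy at most $k$, it can save at most one sinusoid when $N$ is large.

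To see this, let $d\le2k-1$ and take $\delta$ from the proof of Proposition 4(b). Its negative part is supported on two disjoint cliques of size at most $k+1$. Its positive part is supported on a complete bipartite graph with a side of size at most $k$. Both networks have degeneracy at most $k$, and they produce the same data.

## V. Examples

Proposition 6 gives the following values for $O(\log N)$-bit amplitudes.

| Class | Degeneracy | Signals $d^*$ | Sinusoids |
|---|---|---|---|
| Forests | 1 | 4 | 2 |
| Outerplanar graphs | 2 | 6 | 3 |
| Triangle-free planar graphs | 3 | 8 | 4 |
| Planar graphs | 5 | 12 | 6 |
| Treewidth at most $k$ | $k$ | $2k+2$ | $k+1$ |
| Maximum degree at most $k$ | $k$ | $2k+1$ | $k+1$ |

For planar graphs, take $H$ to be the icosahedron. For large $N$, any $b$-design with five sinusoids then fails on at most 144 disjoint icosahedra. In the first two and the last two rows, the class contains $K_{k+1}$. There, Proposition 4(b) shows that the number of sinusoids is optimal even for arbitrary real amplitudes.

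In general, unlimited precision does lower the number of sinusoids. Let $H_7$ be the complement of the 7-cycle. Its vertices are $a_l$, $l\in\mathbb Z_7$, and $a_l$ is adjacent to $a_{l\pm2}$ and $a_{l\pm3}$. Let $\mathcal C_7$ be the class of graphs whose components are subgraphs of $H_7$. Proposition 6 gives $d^*(\mathcal C_7)=9$, which means five sinusoids.

**Proposition 7.** *For every $N$ and every sufficiently large integer $R$, the design*
$$X_j=(j,\ j^2,\ \dots,\ j^6,\ R^j,\ jR^j),$$
*which has eight signals and hence four sinusoids, identifies every member of $\mathcal C_7$ on $\mathcal V$.*

*Proof.* Otherwise one graph in $\mathcal C_7$ has hidden perturbations $\delta$ along a sequence $R\to\infty$. The symmetric matrix $\Omega=L(\delta)$ annihilates the constant vector and the columns of $X$, and is nonpositive on non-edges. We pass to subsequences so that its set of nonzero rows is fixed and all limits below exist.

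Let $\mathcal N[i]$ consist of $i$ and its neighbors, and put $m(i):=\max\mathcal N[i]$. Suppose that row $i$ is nonzero. Let $\omega$ be this row divided by its $\ell_1$ norm, and write $m=m(i)$. Then $\omega_j\le0$ for $j>m$. Testing $\omega$ against $(j-m)R^{j-m}$ and then against $R^{j-m}$ gives
$$\sum_{j>m}|\omega_j|R^{j-m}\le\frac NR,\qquad|\omega_m|\le\frac{N+1}R.$$
So the limit of $\omega$ is nonzero, is supported on $j<m$, and annihilates all polynomials of degree at most six.

Let $P$ be the set on which this limit is positive. If $|P|\le3$, testing against $\prod_{l\in P}(\zeta-l)^2$ shows that the limit is supported on $P$. Interpolation then shows that it is zero. Hence $|P|\ge4$. Since $P\subseteq\mathcal N[i]\setminus\{m\}$, the vertex $i$ has degree four and $P=\mathcal N[i]\setminus\{m\}$.

Now take a component containing a nonzero row, and scale $\Omega$ so that the largest row norm in this component is one. Let $\Omega^*$ be the limit of its rows, and $W\ne\emptyset$ the set of its vertices whose limit row is nonzero. Every $i\in W$ has degree four and satisfies
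$$\Omega^*_{i,m(i)}=0,\qquad\Omega^*_{ij}>0\quad\text{for }j\in\mathcal N[i]\setminus\{m(i)\}.\tag{12}$$
By symmetry of $\Omega$, these $j$ also belong to $W$.

Since $H_7$ is vertex-transitive, we may call the largest agent of the component $a_0$. Its neighbors in $H_7$ form the set $Q=\{a_2,a_3,a_4,a_5\}$, which induces a path. Each of $a_0,a_1,a_6$ has at least three neighbors in $Q$, so (12) shows that $W$ meets $Q$.

For $i\in W\cap Q$ we have $m(i)=a_0$. Thus (12) gives $Q\cup\{a_1,a_6\}\subseteq W$, and $\Omega^*$ is positive on all edges between $Q$ and $\{a_1,a_6\}$. It follows that $m(a_1)$ and $m(a_6)$ lie outside $Q$.

Since $a_1$ and $a_6$ are adjacent, both $m(a_1)$ and $m(a_6)$ equal the larger of these two agents. By (12), the row of the smaller gives $\Omega^*_{a_1a_6}=0$, while the row of the larger gives $\Omega^*_{a_1a_6}>0$. This is a contradiction. ∎

## VI. Conclusions

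With nonnegative weights and a one-sided leakage, the complete-graph approach of [1] tracks undirected topologies of degeneracy $k$ from $k+1$ sinusoids, whatever the number of agents. For large networks and $O(\log N)$-bit amplitudes, no class of that degeneracy is identified by fewer.

The results concern the number of signals. The constants in (7) depend on $N$ and may be large, and we have not estimated them. We also leave open whether unlimited precision reduces the six sinusoids needed for planar networks.

## References

[1] N. Wang, E. Restrepo, and D. V. Dimarogonas, "Simultaneous topology estimation and synchronization of dynamical networks with time-varying topology," arXiv:2409.08404, 2024.

[2] J. Zhou and J. Lu, "Topology identification of weighted complex dynamical networks," *Physica A*, vol. 386, 2007.

[3] E. Restrepo, N. Wang, and D. V. Dimarogonas, "Simultaneous topology identification and synchronization of directed dynamical networks," *IEEE Trans. Control Netw. Syst.*, 2024.

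[4] M. A. Razaq, P. Şekercioğlu, A. Fontan, D. V. Dimarogonas, and C. Altafini, "Topology identification of directed signed networks via repelling Laplacians," arXiv:2611.06327, 2026.

[5] N. Rin, I. Shames, I. R. Petersen, and E. L. Ratnam, "Electric grid topology and admittance estimation: Quantifying phasor-based measurement requirements," arXiv:2410.17553, 2024.

[6] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[7] F. Becker, M. Matamala, N. Nisse, I. Rapaport, K. Suchan, and I. Todinca, "Adding a referee to an interconnection network: What can(not) be computed in one round," arXiv:1009.4447, 2010.

[8] C. Musco and I. Ramesh, "Nearly instance optimal sparse matrix approximation from matrix-vector products," arXiv:2606.12179, 2026.

[9] T. Li, L. Werner, and S. H. Low, "Learning graphs from linear measurements: Fundamental trade-offs and applications," arXiv:1909.05487, 2019.

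[10] S. Sardellitti, S. Barbarossa, and P. Di Lorenzo, "Graph topology inference based on sparsifying transform learning," arXiv:1806.01701, 2018.

[11] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, vol. 265, 1981.

[12] R. Connelly, E. D. Demaine, and G. Rote, "Straightening polygonal arcs and convexifying polygonal cycles," *Discrete Comput. Geom.*, vol. 30, 2003.

[13] G. Rote, F. Santos, and I. Streinu, "Expansive motions and the polytope of pointed pseudo-triangulations," arXiv:math/0206027, 2002.

## Appendix: On Clusters in Integer Designs

The lemma below is where the precision of the amplitudes matters. Its proof uses the familiar device of passing to a subset of maximal density. We identify $\mathbb R^d$ with $\{1\}\times\mathbb R^d$ and count rows with multiplicity.

**Lemma 3.** *Fix $d\ge1$, $b\ge1$ and $n\ge d+1$. For infinitely many $N$, let a $b$-design be given with fewer than $N^{1/4}$ rows in each affine hyperplane. Then there are an alternating sequence $g_1,\dots,g_n$ and, along a subsequence, invertible affine maps $\Phi_N$ with the following property. For every $s$ and every neighborhood of $g_s$, the number of agents $i$ with $\Phi_N(X_i)$ in that neighborhood tends to infinity.*

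*Proof.* Call $U\subseteq\mathcal V$ *spanning* if its rows affinely span $\mathbb R^d$, and let $\operatorname{vol}(U)$ be the volume of their convex hull. By integrality, $\operatorname{vol}(U)\ge1/d!$ for spanning $U$. The set $\mathcal V$ is spanning, and $\operatorname{vol}(\mathcal V)\le(2N^b)^d$.

Put $\alpha=1/(2bd)$ and choose a spanning $U$ that maximizes $|U|/\operatorname{vol}(U)^\alpha$. Comparison with $\mathcal V$ gives
$$|U|\ge\tfrac12(d!)^{-\alpha}N^{1/2}.\tag{13}$$

Among the simplices whose vertices are rows indexed by $U$, take one of largest volume. Let $\Phi_N$ map it to the standard simplex. By maximality, all rows indexed by $U$ are mapped into $[-1,1]^d$. Their convex hull has volume at least $1/d!$.

Consider an open slab of width $\eta$, and let $U'\subseteq U$ be the agents mapped into it. If $U'$ is not spanning, then $|U'|/|U|\le N^{1/4}/|U|$, which tends to zero by (13). If $U'$ is spanning, the choice of $U$ and the affine invariance of volume ratios give
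$$\frac{|U'|}{|U|}\le\Big(\frac{\operatorname{vol}(U')}{\operatorname{vol}(U)}\Big)^\alpha\le(C_d\,\eta)^\alpha,$$
where $C_d$ depends only on $d$.

Along a subsequence, the empirical measures of the points $\Phi_N(X_i)$, $i\in U$, converge weakly to a probability measure $\pi$ on $[-1,1]^d$. Every open slab of width $\eta$ has $\pi$-measure at most $(C_d\eta)^\alpha$. Hence every hyperplane has measure zero, and no finite union of hyperplanes contains the support of $\pi$.

We can therefore choose infinitely many points of the support, any $d+1$ of which are affinely independent. By (F2), they contain an alternating sequence $g_1,\dots,g_n$. Each open neighborhood of $g_s$ has positive $\pi$-measure, so it eventually contains a fixed positive fraction of the points indexed by $U$. By (13), their number tends to infinity. ∎
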